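\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algpseudocode}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\eps}{\varepsilon}
\newcommand{\dF}{\tfrac{\delta F}{\delta\pi}}

\title{The Oracle Complexity of Entropic Optimal Transport\\ with Smooth Convex Functional Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of $F+\eps H(\cdot\,\|\,R)$ over couplings, where $F$ is convex and its linear derivative is $L$-Lipschitz from $W_1$ to $L^\infty$. We determine, up to logarithmic factors, the worst-case number of linearizations of $F$ needed to reach accuracy $\eps$. On a product of two cubes of total dimension $D$ it is $(L/\eps)^{D/(2D+1)}$, and on arbitrary bounded Polish spaces it is given by a formula in covering numbers. Thus on cubes no algorithm, even a randomized one, inherits the $\eps$-independent rate of the Sinkhorn--Frank--Wolfe flow, but the bound $\sqrt{L/\eps}$ of Nesterov's acceleration is not optimal either. The upper bound comes from a method in which the costs of cutting planes and of acceleration add instead of multiplying. When $F$ is a known smooth convex function of the mean of a $\frac12$-H\"older feature map with values in a Hilbert space, the same upper bound holds for the number of exact Sinkhorn solves. This covers a congestion model for unmanned aerial vehicles. All bounds count oracle calls, not arithmetic operations.
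\end{abstract}

\section{Introduction}

Entropic regularization makes optimal transport solvable by Sinkhorn's scaling algorithm and ties it to the Schr\"odinger problem \cite{Cuturi,Leonard}. This theory concerns costs that are linear in the plan. In congested routing and other mean-field models, the price of a pair $(x,y)$ depends on the whole plan, and one is led to
\begin{equation}\label{eq:problem}
V_\star=\inf_{\pi\in\Pi(\mu,\nu)}V(\pi),\qquad V(\pi)=F(\pi)+\eps H(\pi\,\|\,R).
\end{equation}
Here $\Pi(\mu,\nu)$ is the set of couplings of $\mu\in\mathcal P(\X)$ and $\nu\in\mathcal P(\Y)$, $R$ is a reference probability measure, $\eps>0$, and $F$ is convex.

Kazeykina, Ren, Wang and Zhang \cite{KRWZ} study \eqref{eq:problem}, normalized to $\eps=1$, when the linear derivative of $F$ is $L$-Lipschitz from $W_1$ to $L^\infty$. Their Sinkhorn--Frank--Wolfe (SFW) flow linearizes $F$ at the current plan, solves the resulting entropic problem, and moves towards its solution. They prove that $V-V_\star$ decays at least as fast as $e^{-t}$, whatever the ratio $\kappa=L/\eps$. An algorithm can linearize $F$ only finitely often, so this leaves open how hard the problem is.

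The discrete SFW scheme is a generalized conditional gradient method \cite{RFC}. Linear convergence of such methods on spaces of measures is known \cite{LP,flat}, and the standard analysis gives $O(\kappa)$ linearizations per digit of accuracy. Entropic versions of Nesterov's method need $O(\sqrt\kappa)$ \cite{Nesterov,LanZhou}. Without regularization they have error $O(N^{-2}\log N)$ after $N$ steps on spaces of measures \cite{Chizat}. Up to logarithms, the order $N^{-2}$ is optimal for smooth convex minimization in the $\ell^1$ geometry of large dimension \cite{GN}. It would be natural to expect $\sqrt\kappa$ to be the answer for \eqref{eq:problem}.

We show that the answer depends on the geometry of the state spaces. Partition $\X$ and $\Y$ into sets of diameter at most $h$. The masses that a coupling gives to the product cells depend on a number $m(h)$ of free parameters. Among couplings with the same cell masses, $F$ has curvature only of order $Lh$. Our main result is that, for accuracy $\eps$ and up to logarithmic factors, the worst-case number of linearizations is
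\[
K(\kappa)=\inf_{h>0}\bigl\{m(h)+\sqrt{\kappa h}\,\bigr\}.
\]
The upper bound is deterministic, and the lower bound holds for all randomized algorithms. On cubes of total dimension $D$ this gives the exponent $D/(2D+1)$. On cubes we also find the exponents for smoother costs and, when $F$ is Lipschitz in $W_1$, for the unregularized problem.

The upper bound rests on a statement about convex optimization in Banach spaces. Suppose that an objective has condition number $Q$ along a known subspace of codimension $m$. Nesting an accelerated method inside a cutting-plane method costs about $m\sqrt Q$ gradients \cite{GAG}, and in our problem this product gains nothing over $\sqrt\kappa$. We show that $O(1+m+\sqrt Q)$ gradients per digit suffice. For Euclidean quadratics, such a bound is the classical behaviour of conjugate gradients with $m$ outlying eigenvalues \cite{AL}. We do not know of an earlier version for general convex functions.

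The proofs use several existing ideas. Our method adds momentum to a cutting-plane model, as in Lan \cite{Lan}; another combination of gradient steps and centres of gravity is in \cite{BL}. Its centre is a variant of the weighted centroid used to chase nested convex bodies \cite{BKLLS}. We recall that stable centres of nested sets have also been proposed for optimization over $\ell^p$ balls with mismatched norms, and we claim no priority for that general idea. The concentration step is Maurey's argument \cite{Maurey}. The hard instances are locally smoothed maxima composed with a Kashin-type embedding, following Guzm\'an and Nemirovski \cite{GN}. Hidden random signs were used for nonsmooth functions in \cite{BGP}. We add exponential offsets, which make the argument work for smooth functions in a dimension proportional to the number of queries.

Section~\ref{sec:main} describes the method and states the results. Section~\ref{sec:uav} applies them to the relocation of unmanned aerial vehicles (UAVs). The proofs are in Section~\ref{sec:proofs}.

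\subsection{Notation}

\noindent\textbf{State spaces: } The product $\X\times\Y$ carries the metric $d=\max(d_\X,d_\Y)$. Its diameter is $d_0$, and $W_1$ is the associated Wasserstein distance.

\smallskip
\noindent\textbf{Covering numbers: } Let $n_\X(h)\in\{1,2,\dots,\infty\}$ be the least number of Borel sets of diameter at most $h$ that partition $\X$, and define $n_\Y(h)$ likewise. With the convention $0\cdot\infty=0$, set
\[
m(h)=(n_\X(h)-1)(n_\Y(h)-1).
\]

\noindent\textbf{Strong convexity and entropy: } A function $\Psi$ on a normed space is $\sigma$-strongly convex if
\[
\Psi((1-t)x+ty)\le(1-t)\Psi(x)+t\Psi(y)-\tfrac\sigma2t(1-t)\|x-y\|^2,\qquad 0\le t\le1 .
\]
For a signed measure, $\|\cdot\|$ is the total mass of its variation. The relative entropy $H(\cdot\,\|\,R)$ is $1$-strongly convex for this norm. This follows from Pinsker's inequality, since its convexity defect at $P_t=(1-t)P+tQ$ equals $(1-t)H(P\|P_t)+tH(Q\|P_t)$.

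\section{Main Results}\label{sec:main}

We keep the hypotheses of \cite{KRWZ} on the spaces and on the cost.

\begin{assumption}\label{ass:space}
The spaces $\X$ and $\Y$ are Polish with finite diameter, $R\ll\mu\otimes\nu$, and some $\pi\in\Pi(\mu,\nu)$ satisfies $H(\pi\|R)<\infty$.
\end{assumption}

\begin{assumption}\label{ass:F}
The functional $F:\mathcal P(\X\times\Y)\to\R$ has the following properties.
\begin{enumerate}[(i)]
\item It is convex and nonnegative.
\item It has a continuous linear derivative $\dF$ of uniformly bounded oscillation:
\[
F(Q)-F(P)=\int_0^1\!\!\int\dF\bigl((1-t)P+tQ,\cdot\bigr)\,d(Q-P)\,dt .
\]
\item For all $P,Q\in\Pi(\mu,\nu)$, we have $\|\dF(P,\cdot)-\dF(Q,\cdot)\|_{L^\infty(\mu\otimes\nu)}\le L\,W_1(P,Q)$.
\end{enumerate}
\end{assumption}

A \emph{linearization} at $\pi$ returns the number $F(\pi)$ and the function $\dF(\pi,\cdot)$. Each outer iteration of SFW uses one linearization. As in \cite{NY}, an algorithm knows all the data except $F$, learns about $F$ through adaptively chosen linearizations, and is otherwise unrestricted. A coupling $\pi$ is \emph{$\delta$-optimal} if $V(\pi)\le V_\star+\delta$.

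We describe the method abstractly, because it will be applied both to plans and to dual variables. Let $E$ be a Banach space. Let $\Psi:E\to(-\infty,\infty]$ be proper, lower semicontinuous and $\sigma$-strongly convex, with $\sigma>0$ and with bounded domain $\C$. Let $A:E\to\R^m$ be bounded and linear, where $m\ge0$. Both $\Psi$ and $A$ are known. An unknown function $f:\C\to\R$ is accessed through an oracle, which returns at $y\in\C$ a continuous affine function $\ell_y$. We suppose that, for all $x,y\in\C$,
\begin{equation}\label{eq:oracle}
0\le f(x)-\ell_y(x)\le B,\qquad\text{and}\qquad
f(x)-\ell_y(x)\le\tfrac\Lambda2\|x-y\|^2\quad\text{if }Ax=Ay .
\end{equation}
No smoothness is required in the $m$ remaining directions. The method maintains a \emph{model} $W=\Psi+\max_j\ell_{y_j}$, built from the finitely many past queries, so that $W\le\Psi+f$.

\medskip
\textbf{Inner step (Gibbs centre): } For $p\in A(\C)$, let $z(p)$ be the minimizer of $W$ on $\{z:Az=p\}$, and let $g(p)=W(z(p))$. Write $dp$ for Lebesgue measure on the affine hull of $A(\C)$, restricted to $A(\C)$; if this set is a point, $dp$ is a Dirac mass. At temperature $\tau>0$, define
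\begin{equation}\label{eq:centre}
\G(dp)\propto e^{-g(p)/\tau}\,dp,\qquad \bar z=\int z(p)\,\G(dp).
\end{equation}
For problem \eqref{eq:problem}, $z(p)$ is an entropic plan with prescribed cell masses $p$.

\textbf{Outer step (linearization with momentum): } We query the oracle between the current iterate and $\bar z$, which gives a new model $W^+$. The iterate moves only if the following convex constraints have a solution $z'$:
\begin{equation}\label{eq:test}
Az'=A\bar z,\qquad \|z'-\bar z\|\le4\sqrt{\tau/\sigma},\qquad W^+(z')\le\min W+(2m+4)\tau .
\end{equation}
The first constraint lets us use the smoothness in \eqref{eq:oracle}. We will show that, when \eqref{eq:test} has no solution, the new model has raised $g$ by $\tau$ on a set of $\G$-probability at least $1/10$. Either outcome is progress.

\begin{algorithm}[ht]
\caption{Accelerated Gibbs-centre method}\label{alg}
\begin{algorithmic}[1]
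\State $k\gets4m+8+10\sqrt{\Lambda/\sigma}$; choose $y_0\in\C$ and query the oracle there
\State $W\gets\Psi+\ell_{y_0}$, \ $x\gets\operatorname{argmin}W$, \ $U\gets\min W+B$, \ $\tau\gets B/k$
\While{$U-\min W>\delta$}
 \If{$U-\min W\le k\tau$}
  \State $\tau\gets\tau/2$
 \Else
  \State compute $\bar z$ by \eqref{eq:centre} and query the oracle at $y=(1-\frac1k)x+\frac1k\bar z$
  \State $W^+\gets\max(W,\Psi+\ell_y)$
  \If{some $z'$ satisfies \eqref{eq:test}}
   \State $x\gets(1-\frac1k)x+\frac1kz'$, \ $U\gets U-\tau/4$
  \EndIf
  \State $W\gets W^+$
 \EndIf
\EndWhile
\State \Return $x$ and $W$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Cutting planes and acceleration add]\label{prop:add}
In the setting above, assume \eqref{eq:oracle} and let $0<\delta<B$. Algorithm~\ref{alg} stops after at most
\[
52\Bigl(4m+8+10\sqrt{\Lambda/\sigma}\Bigr)\Bigl\lceil\log_2\frac B\delta\Bigr\rceil
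\]
oracle calls, and its output satisfies $\min W\le\inf(\Psi+f)\le(\Psi+f)(x)\le\min W+\delta$.
\end{proposition}

Taking for $A$ the vector of cell masses gives the upper bound. Recall that $K(\kappa)=\inf_{h>0}\{m(h)+\sqrt{\kappa h}\}$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{ass:space} and \ref{ass:F} hold, and let $0<\delta\le Ld_0/2$. A deterministic algorithm finds a $\delta$-optimal coupling with at most
\begin{equation}\label{eq:count}
C\,\bigl(1+K(L/\eps)\bigr)\log\frac{Ld_0}{\delta}
\end{equation}
linearizations, where $C$ is a universal constant.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $c,K_0>0$ with the following property. Let $\X,\Y$ be bounded Polish spaces and suppose that $K=K(L/\eps)\ge K_0$. Then there are finitely supported $\mu,\nu$ for which the following holds with $R=\mu\otimes\nu$. If a randomized algorithm uses at most $N$ linearizations and, for every $F$ satisfying Assumption~\ref{ass:F}, returns an $\eps$-optimal coupling with probability at least $1/2$, then
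\[
N\ge c\,K/\sqrt{\log K}.
\]
\end{theorem}

Since $K(\kappa)\le\sqrt{\kappa d_0}$, the two bounds at $\delta=\eps$ differ by a factor $O(\log^{3/2}(\kappa d_0))$. If both spaces are compact, then $K(\kappa)=o(\sqrt\kappa)$ as $\kappa\to\infty$. If $m(h)\asymp h^{-D}$ for small $h$, then $K(\kappa)\asymp\kappa^{D/(2D+1)}$. If one space is not totally bounded and the other is not a point, then $K(\kappa)\asymp\sqrt\kappa$.

\begin{remark}
The instances used for Theorem~\ref{thm:lower} satisfy $V(\mu\otimes\nu)-V_\star\le5\eps$. By \cite{KRWZ}, the SFW flow started at $\mu\otimes\nu$ is $\eps$-optimal at time $\log5$. Matching what the flow does in this fixed time therefore takes $cK/\sqrt{\log K}$ linearizations, however it is discretized.
\end{remark}

On cubes the lower bound holds with uniform marginals, and we can treat a whole scale of regularity. Let $\X=[0,1]^{d_1}$ and $\Y=[0,1]^{d_2}$, with $d_1,d_2\ge1$ and $D=d_1+d_2$. For an integer $\alpha\ge0$, let $\|\varphi\|_\alpha$ be the $W^{\alpha,\infty}$ norm of a continuous function $\varphi$, and let $\|\cdot\|_{-\alpha}$ be the dual norm on measures. For integers $\alpha,\beta\ge0$ with $\alpha+\beta\ge1$, let $\mathcal F_{\alpha,\beta}(L)$ be the class of functionals that satisfy Assumption~\ref{ass:F}(i)--(ii) and
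\[
\bigl\|\dF(P,\cdot)-\dF(Q,\cdot)\bigr\|_\alpha\le L\,\|P-Q\|_{-\beta},\qquad P,Q\in\Pi(\mu,\nu).
\]
The case $(0,1)$ corresponds to Assumption~\ref{ass:F}(iii). In the case $(1,1)$, the spatial gradient of $\dF$ is also Lipschitz in $W_1$, as is often assumed in mean-field optimization.

\begin{theorem}[Exponents on cubes]\label{thm:cube}
Set $\theta=D/(2D+\alpha+\beta)$. The constants below depend only on $D,\alpha,\beta$. Lower bounds are understood as in Theorem~\ref{thm:lower}.
\begin{enumerate}[(a)]
\item Let $\kappa=L/\eps$ be large enough. Under Assumption~\ref{ass:space}, for $F\in\mathcal F_{\alpha,\beta}(L)$ and $0<\delta\le L/2$, a $\delta$-optimal coupling can be found with $C\kappa^\theta\log(L/\delta)$ linearizations. For uniform $\mu,\nu$, $R=\mu\otimes\nu$ and $\delta=\eps$, this class requires at least $c\,(\kappa/\log\kappa)^\theta$.
\item Consider $\min_{\Pi(\mu,\nu)}F$, without entropy, for those $F\in\mathcal F_{\alpha,\beta}(L)$ that are $L$-Lipschitz in $W_1$. For large $L/\delta$, the worst-case number of linearizations needed for accuracy $\delta$ is $(L/\delta)^\theta$, up to powers of $\log(L/\delta)$. The upper bound holds for all marginals, and the lower bound for uniform ones.
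\end{enumerate}
\end{theorem}

In (b), the optimal error after $N$ linearizations is thus $LN^{-2-(\alpha+\beta)/D}$, up to logarithms.

Between two linearizations, the algorithm of Theorem~\ref{thm:upper} averages over a family of entropic problems, so it does not save Sinkhorn solves. When $F$ is explicit, those solves are the expensive part, and the method should be applied to the dual problem. By a \emph{Sinkhorn solve} we mean the exact computation, for a bounded measurable cost $c$, of the minimizer and the minimum of $\int c\,d\pi+\eps H(\pi\|R)$ over $\Pi(\mu,\nu)$.

\begin{theorem}[Number of Sinkhorn solves]\label{thm:dual}
Let Assumption~\ref{ass:space} hold and let $\mathcal H$ be a Hilbert space. Suppose that
\[
F(\pi)=G(\rho_\pi),\qquad \rho_\pi=\int\Phi\,d\pi,
\]
with known maps $G:\mathcal H\to\R$ and $\Phi:\X\times\Y\to\mathcal H$. Assume that $G$ is convex with $L_G$-Lipschitz gradient and that $\|\Phi(z)-\Phi(z')\|^2\le L_\Phi\,d(z,z')$. Put $L=L_GL_\Phi$ and let $0<\delta\le Ld_0/2$.

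Then a $\delta$-optimal coupling can be found with at most \eqref{eq:count} Sinkhorn solves, as a convex combination of the plans they return. The costs and the final weights are computed from $G$, $\Phi$, and the loads $\rho_\pi$ and entropies of these plans, with no other access to $\mu,\nu,R$.
\end{theorem}

We do not prove a matching lower bound for Sinkhorn solves.

\section{Application to UAV Relocation}\label{sec:uav}

\subsection{Motivation}

In the model of \cite{KRWZ}, a fleet moves along straight lines, and a convex penalty is charged on the mass that crosses each cell of a fixed partition of space-time. The derivative of that penalty jumps when a flight grazes a cell. We use instead a safety zone centred at every point. This removes the jumps and gives the regularity of Assumption~\ref{ass:F}.

\subsection{Relocation with sliding safety zones}

Let $\X,\Y\subset\R\times\R^2$ be compact sets of departure and arrival events. A pair $z\in\X\times\Y$ is a flight along the segment joining its two events. Energy costs and forbidden flights are encoded in $R$, subject to Assumption~\ref{ass:space}. Fix a safety radius $r_0>0$, and let $T(z)\subset\R^3$ be the set of points within distance $r_0$ of the segment. Let $\mathcal O$ be a bounded open set containing all these tubes. Given a convex $\psi:\R\to[0,\infty)$ with $L_G$-Lipschitz derivative, define
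\[
\rho_\pi(\zeta)=\pi\{z:\zeta\in T(z)\},\qquad F(\pi)=\int_{\mathcal O}\psi(\rho_\pi(\zeta))\,d\zeta .
\]

The tube $T(z')$ lies in the tube of radius $r_0+d(z,z')$ around the segment $z$. The volume of a tube is a polynomial in its radius and length. Hence $|T(z)\triangle T(z')|\le L_\Phi\,d(z,z')$, with $L_\Phi$ depending only on $r_0$ and the diameter of $\X\cup\Y$. Theorem~\ref{thm:dual} therefore applies with $\mathcal H=L^2(\mathcal O)$ and $\Phi(z)=\mathbf 1_{T(z)}$. Moreover, $\dF(\pi,z)=\int_{T(z)}\psi'(\rho_\pi)\,d\zeta$, so
\[
\bigl|\dF(P,z)-\dF(Q,z)\bigr|\le L_G\|\rho_P-\rho_Q\|_{L^1}\le L_GL_\Phi\,W_1(P,Q),
\]
and Assumption~\ref{ass:F} holds as well.

\subsection{Iteration counts}

The table gives upper bounds on the number of Sinkhorn solves per digit of accuracy as $\eps\to0$. They do not depend on the marginals, and so they do not depend on the mesh used to discretize them.

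\begin{center}
\begin{tabular}{lcccc}
\toprule
Setting & $D$ & SFW & Accelerated & Theorem~\ref{thm:dual}\\
\midrule
Arbitrary departure and arrival events & 6 & $\eps^{-1}$ & $\eps^{-1/2}$ & $\eps^{-6/13}$\\
Finitely many departure and arrival times & 4 & $\eps^{-1}$ & $\eps^{-1/2}$ & $\eps^{-4/9}$\\
The same, with finitely many landing sites & 2 & $\eps^{-1}$ & $\eps^{-1/2}$ & $\eps^{-2/5}$\\
\bottomrule
\end{tabular}
\end{center}

The last row is the geometry of the experiment in \cite{KRWZ}, where the penalty is quadratic. For a quadratic penalty, all auxiliary computations take place in a space whose dimension is of order \eqref{eq:count}, whatever the size of the transport problem. Exact Gibbs centres can also be replaced by sample means. Both facts are proved in Remark~\ref{rem:sample}.

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Proof of Lemmas and Propositions}

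We use two classical facts. The Pr\'ekopa--Leindler inequality \cite{Gardner} says that, if nonnegative integrable functions on $\R^n$ satisfy $\sqrt{u(p)v(q)}\le w(\frac{p+q}2)$ for all $p,q$, then $\int u\int v\le(\int w)^2$. Gr\"unbaum's inequality \cite[Lemma~5.12]{LV} says that a log-concave probability density gives mass at least $1/e$ to every closed half-space containing its mean.

We first check that \eqref{eq:centre} is well defined. A model $W$ is lower semicontinuous, $\sigma$-strongly convex and bounded below. Its minimizing sequences on closed affine sets meeting $\C$ are Cauchy. So $z(p)$ exists and is unique, as is the global minimizer, and
\begin{equation}\label{eq:growth}
W(z)\ge g(p)+\tfrac\sigma2\|z-z(p)\|^2\qquad\text{if }Az=p .
\end{equation}
The function $g$ is convex and finite on the bounded convex set $A(\C)$. Testing with $\frac12(z(p)+z(q))$ gives
\begin{equation}\label{eq:mid}
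g\Bigl(\frac{p+q}2\Bigr)\le\frac{g(p)+g(q)}2-\frac\sigma8\|z(p)-z(q)\|^2 .
\end{equation}
Since $g$ is continuous on the relative interior of $A(\C)$, so is $z(\cdot)$. Thus $\bar z$ is a Bochner integral. Jensen's inequality gives $W(\bar z)\le\int g\,d\G<\infty$, so $\bar z\in\C$.

Write $g_*=\min W=g(p_*)$ and $Z_W(\tau)=\int e^{-(g(p)-g_*)/\tau}dp$. For $0<s\le1$, convexity gives $g(p_*+s(p-p_*))-g_*\le s(g(p)-g_*)$. A change of variables then yields
\begin{equation}\label{eq:scale}
s^mZ_W(\tau)\le Z_W(s\tau)\le Z_W(\tau).
\end{equation}

\begin{lemma}[Stability of the Gibbs centre]\label{lem:centre}
Let $W\le W^+$ be two models, and let $g^+,z^+$ be associated with $W^+$. Let $\G$ and $\bar z$ be associated with $W$ at temperature $\tau$. Then either \eqref{eq:test} has a solution, or
\begin{equation}\label{eq:drop}
\int e^{-g^+/\tau}dp\le e^{-1/16}\int e^{-g/\tau}dp .
\end{equation}
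\end{lemma}

\begin{proof}
Let $\mathcal S=\{p:g^+(p)\le g(p)+\tau\}$. If $\G(\mathcal S)\le9/10$, the ratio of the two integrals is at most $1-(1-e^{-1})/10\le e^{-1/16}$. Assume from now on that $\G(\mathcal S)>9/10$.

\emph{Step 1: reweighting without moving the mean.} Let $\bar p=A\bar z$, which is the mean of $\G$. Consider the probability measures $\mathbb Q\le4\cdot\mathbf 1_{\mathcal S}\,\G$. Their densities form a nonempty, convex, weak-$*$ compact subset of $L^\infty(\G)$, so their means form a compact convex set. If $\bar p$ were outside this set, some vector $a$ would satisfy $\int a\cdot(p-\bar p)\,d\mathbb Q<0$ for all such $\mathbb Q$. By Gr\"unbaum's inequality,
\[
\G\bigl(\mathcal S\cap\{a\cdot(p-\bar p)\ge0\}\bigr)\ge\tfrac1e-\tfrac1{10}>\tfrac14 ,
\]
and conditioning $\G$ on this set gives a contradiction. We may therefore fix such a $\mathbb Q$ with mean $\bar p$. Set $z'=\int z^+(p)\,d\mathbb Q$. Then $Az'=A\bar z$.

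\emph{Step 2: the value.} By Jensen's inequality and \eqref{eq:scale},
\[
\exp\Bigl(\int\frac{g-g_*}{2\tau}\,d\mathbb Q\Bigr)\le4\int e^{(g-g_*)/(2\tau)}d\G=4\,\frac{Z_W(2\tau)}{Z_W(\tau)}\le2^{m+2}.
\]
Since $\mathbb Q$ is carried by $\mathcal S$, it follows that
\[
W^+(z')\le\int g^+d\mathbb Q\le g_*+\tau+2(m+2)\tau\log2\le g_*+(2m+4)\tau .
\]

\emph{Step 3: the distance.} For $p\in\mathcal S$ we have $W(z^+(p))\le g^+(p)\le g(p)+\tau$. By \eqref{eq:growth}, $\|z^+(p)-z(p)\|\le\sqrt{2\tau/\sigma}$. It remains to compare $\int z\,d\mathbb Q$ with $\bar z$.

Take $\varphi\in E^*$ of norm one and put $\xi(p)=\varphi(z(p)-\bar z)$, so that $\int\xi\,d\G=0$. For $t>0$, inequality \eqref{eq:mid} gives
\[
\frac t2\bigl(\xi(p)-\xi(q)\bigr)-\frac{g(p)+g(q)}{2\tau}
\le\sup_{r\ge0}\Bigl(\frac{tr}2-\frac{\sigma r^2}{8\tau}\Bigr)-\frac1\tau g\Bigl(\frac{p+q}2\Bigr)
=\frac{t^2\tau}{2\sigma}-\frac1\tau g\Bigl(\frac{p+q}2\Bigr).
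\]
The Pr\'ekopa--Leindler inequality yields $\int e^{t\xi}d\G\int e^{-t\xi}d\G\le e^{t^2\tau/\sigma}$, and the second factor is at least $1$. Since $\mathbb Q\le4\G$, Jensen's inequality gives $t\int\xi\,d\mathbb Q\le\log4+t^2\tau/\sigma$. Optimizing in $t$ and taking the supremum over $\varphi$, we obtain
\[
\Bigl\|\int z\,d\mathbb Q-\bar z\Bigr\|\le2\sqrt{\tau\log4/\sigma}.
\]
As $\sqrt2+2\sqrt{\log4}<4$, the point $z'$ satisfies \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:add}]
Write $\Delta=U-\min W$. We first show that $(\Psi+f)(x)\le U$ throughout. This holds initially by \eqref{eq:oracle}. Suppose that $x$ is replaced by $x^+=(1-\frac1k)x+\frac1kz'$. Then $x^+-y=(z'-\bar z)/k$ lies in $\ker A$. By \eqref{eq:oracle}, \eqref{eq:test} and the convexity of $\Psi+\ell_y$,
\begin{align}
(\Psi+f)(x^+)&\le(\Psi+\ell_y)(x^+)+\frac{8\Lambda\tau}{\sigma k^2}
\le\Bigl(1-\frac1k\Bigr)U+\frac1kW^+(z')+\frac\tau4\notag\\
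&\le U-\frac{\Delta-(2m+4)\tau}{k}+\frac\tau4\le U-\frac\tau4 .\label{eq:descent}
\end{align}
The last step uses $\Delta>k\tau$ and $2m+4\le k/2$. This proves the invariant. In particular $\Delta\ge0$, and the output has the stated property.

To count the calls, consider
\[
\mathcal E=\log\int e^{(U-g(p))/\tau}dp=\frac\Delta\tau+\log Z_W(\tau).
\]
Every oracle call in the loop lowers $\mathcal E$ by at least $1/16$. Indeed, $g$ can only increase, and by Lemma~\ref{lem:centre} either $U$ drops by $\tau/4$ or \eqref{eq:drop} holds. Halving $\tau$ raises $\mathcal E$ by at most $\Delta/\tau\le k$. A halving requires $\delta<k\tau$, so there are at most $J=\lceil\log_2(B/\delta)\rceil$ of them.

Let $W_0$ be the first model and $\tau_0=B/k$. Initially $\mathcal E=k+\log Z_{W_0}(\tau_0)$. At all times $W_0\le W\le W_0+B$, which implies $Z_W(\tau_0)\ge e^{-k}Z_{W_0}(\tau_0)$. By \eqref{eq:scale} we therefore always have
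\[
\mathcal E\ge\log Z_W(\tau)\ge\log Z_{W_0}(\tau_0)-k-mJ\log2 .
\]
The total number of calls is at most $1+16(2k+kJ+mJ\log2)\le52kJ$.
\end{proof}

The next lemma provides all the hard instances.

\begin{lemma}[Hard instances]\label{lem:hard}
Let $\chi_1,\dots,\chi_M:\X\times\Y\to[-1,1]$ be continuous, with $\chi_i\chi_{i'}=0$ for $i\ne i'$. Assume that, for some $\omega\in(0,1]$ and all $i,x,y$,
\[
\int\chi_i(x,\cdot)\,d\nu=\int\chi_i(\cdot,y)\,d\mu=0,\qquad\int\chi_i^2\,d(\mu\otimes\nu)=\frac\omega M .
\]
Let $k$ be an integer with $2\le k\le M/64$, let $\eps>0$, and set $\Lambda_k=700\,\eps\,\omega^{-2}k^2\log(k+1)$. There are functions $\phi_1,\dots,\phi_k$ of the form $\sum_i\pm\chi_i$ and a random convex $C^1$ function $\Gamma:\R^k\to[0,\infty)$ such that
\[
F(\pi)=\Gamma\Bigl(\int\phi_1\,d\pi,\dots,\int\phi_k\,d\pi\Bigr)
\]
has the following properties.
\begin{enumerate}[(a)]
\item $|\nabla\Gamma(t)|_1\le\Lambda_k$ and $|\nabla\Gamma(t)-\nabla\Gamma(t')|_1\le\Lambda_k|t-t'|_\infty$ for all $t,t'$.
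\item $F(\mu\otimes\nu)\le5\eps$, and some $\pi\in\Pi(\mu,\nu)$ satisfies $F(\pi)\le\eps$ and $H(\pi\|\mu\otimes\nu)\le1$.
\item A randomized algorithm using at most $N$ linearizations outputs a probability measure $\pi$ with $F(\pi)\le3\eps$ with probability at most $10(N+1)/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the functions $\phi_j$.} Let $v_1,\dots,v_M$ be independent and uniform on $\{\pm1\}^k$. For $|\lambda|_2=1$, the bound $\mathbb E(\lambda\cdot v_1)^4\le3$ and H\"older's inequality give $\mathbb E|\lambda\cdot v_1|\ge1/\sqrt3$. Symmetrization and the contraction principle \cite{LT} give
\[
\mathbb E\sup_{|\lambda|_2=1}\Bigl(\mathbb E|\lambda\cdot v_1|-\frac1M\sum_i|\lambda\cdot v_i|\Bigr)
\le2\,\mathbb E\Bigl|\frac1M\sum_iv_i\Bigr|_2\le2\sqrt{k/M}\le\frac14 .
\]
We can therefore fix the $v_i$ so that $\frac1M\sum_i|\lambda\cdot v_i|\ge|\lambda|_2/4$ for all $\lambda\in\R^k$. Put $\phi_j=\sum_iv_{ij}\chi_i$, $t_j(\pi)=\int\phi_j\,d\pi$, and $r=\omega/(16\sqrt k)$.

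For $a\in[-1,1]^M$, the measure $\pi_a=(1+\sum_ia_i\chi_i)\,\mu\otimes\nu$ is a coupling. Its density is at most $2$, so its entropy is at most $1$. Also $t_j(\pi_a)=\frac\omega M\sum_iv_{ij}a_i$. For any signs $s\in\{\pm1\}^k$, the minimax theorem gives
\begin{equation}\label{eq:signs}
\min_a\max_js_jt_j(\pi_a)=-\min_\lambda\frac\omega M\sum_i\Bigl|\sum_j\lambda_js_jv_{ij}\Bigr|\le-\frac{\omega}{4\sqrt k}=-4r,
\end{equation}
where $\lambda$ ranges over probability vectors.

\emph{Step 2: a local smoothing of the maximum.} Let $\eta=r/k$ and $q=1+1/\log(k+1)\in(1,2)$. For $w=(w_0,\dots,w_k)$, define
\[
S(w)=\max_\lambda\Bigl\{\lambda\cdot w-\frac\eta q\sum_{j=0}^k\lambda_j^q\Bigr\},
\]
again over probability vectors. Then $S$ is convex and $\max w-\eta\le S(w)\le\max w$. We have $\sum_j\lambda_j^{2-q}\le(k+1)^{q-1}=e$. By Cauchy--Schwarz, the Hessian of the penalty thus satisfies
\[
\eta(q-1)\sum_j\lambda_j^{q-2}u_j^2\ge\frac{\eta}{e\log(k+1)}\,|u|_1^2 .
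\]
So the maximizer is unique, it equals $\nabla S(w)$, and it is Lipschitz from $\ell^\infty$ to $\ell^1$ with constant $e\log(k+1)/\eta$.

At the maximizer, $w_j-\eta\lambda_j^{q-1}$ is largest at every index $j$ with $\lambda_j>0$. Hence
\begin{equation}\label{eq:local}
\lambda_j=0\quad\text{whenever}\quad w_j\le\max w-\eta .
\end{equation}
Such coordinates can be discarded when computing $S(w)$ and $\nabla S(w)$.

\emph{Step 3: the functional.} Let $s_1,\dots,s_k$ be uniform signs and $b_1,\dots,b_k$ exponential variables of mean $r$, all independent. Set
\[
\Gamma(t)=5\eps+\frac\eps r\,S(w),\qquad w_0=-4r,\qquad w_j=s_jt_j-b_j\quad(1\le j\le k).
\]
Then $\Gamma\ge0$, because $S(w)\ge-4r-\eta$. Property (a) holds because both $\eps/r$ and $e\eps\log(k+1)/(r\eta)$ are at most $\Lambda_k$. Property (b) follows from $t_j(\mu\otimes\nu)=0$ and \eqref{eq:signs}. We also note that
\begin{equation}\label{eq:success}
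F(\pi)\le3\eps\quad\Longrightarrow\quad\max w\le-2r+\eta\le-r .
\end{equation}

\emph{Step 4: simulating the oracle.} By conditioning on its internal randomness, we may assume that the algorithm is deterministic. We treat its output as one more query. Each index $j\ge1$ is initially \emph{hidden}. It is \emph{revealed} when the pair $(s_j,b_j)$ is disclosed.

Given a query $\pi$, the numbers $t_j=t_j(\pi)\in[-1,1]$ are known. For $n=1,2,\dots$ we perform a sweep. In sweep $n$, we ask for each hidden $j$ in turn whether $w_j>1-n\eta$, and we reveal $j$ if so. After this sweep we know whether $\max w>1-n\eta$. The first time that this happens, we perform one more sweep and stop. Since $w_0=-4r$, the number of sweeps is bounded by a deterministic constant. At the end, every hidden index has $w_j<\max w-\eta$. By \eqref{eq:local}, the linearization at $\pi$ is determined by the transcript of answers and disclosed pairs.

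Every question is thus determined by the earlier transcript, and it concerns a single pair. Given the transcript, the hidden pairs are therefore independent, and $(s_j,b_j)$ has its prior law conditioned on a set
\[
\Sigma_j=\{(s,b):b\ge c_j(s)\},\qquad c_j(\pm1)\ge0 .
\]
A negative answer in sweep $n$ replaces $c_j(s)$ by $\max\{c_j(s),\,st_j-1+n\eta\}$. This raises it by at most $\eta$, because of the previous sweep, or because $st_j\le1$ when $n=1$. The exponential law has no memory, so each question has a positive answer with conditional probability at most $1-e^{-\eta/r}\le1/k$.

After the first positive answer during a query, at most $2k$ more questions are asked for that query. Each query therefore reveals at most $3$ indices on average. If $R_j$ is the event that $j$ is eventually revealed, then
\begin{equation}\label{eq:reveal}
\sum_j\mathbb P(R_j)\le3(N+1).
\end{equation}

\emph{Step 5: success forces many disclosures.} Let $\gamma_j>0$ be the prior probability of the current set $\Sigma_j$. The process $\mathbf 1_{\{j\text{ hidden}\}}/\gamma_j$ starts from $1$ and is a martingale along the questions. Indeed, a question that would shrink $\gamma_j$ to $\gamma_j'$ is answered negatively with probability $\gamma_j'/\gamma_j$.

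Let $\Omega_0$ be the event that the output satisfies $F\le3\eps$. On $\Omega_0$, the level of the last sweep is below $-r$, by \eqref{eq:success}. On $\Omega_0\setminus R_j$ we then have $c_j(s)\ge st_j+r$ for both signs. Thus $c_j(s)\ge r$ for at least one sign, and $\gamma_j\le(1+e^{-1})/2<7/10$. Evaluating the martingale at the end gives
\[
1\ge1-\mathbb P(R_j)+\tfrac37\,\mathbb P(\Omega_0\setminus R_j).
\]
Hence $\mathbb P(\Omega_0)\le\frac{10}3\mathbb P(R_j)$ for every $j$. Summing over $j$ and using \eqref{eq:reveal} proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $E$ be the space of finite signed measures on $\X\times\Y$. Let $\Psi=\eps H(\cdot\|R)$ on $\Pi(\mu,\nu)$ and $\Psi=+\infty$ elsewhere, so that $\sigma=\eps$. Take $f=F$ and
\[
\ell_P(Q)=F(P)+\int\dF(P,\cdot)\,d(Q-P).
\]
Elements $P,Q$ of $\C$ are absolutely continuous with respect to $\mu\otimes\nu$. By convexity and Assumption~\ref{ass:F}(ii)--(iii),
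\begin{equation}\label{eq:bregman}
0\le F(Q)-\ell_P(Q)\le\tfrac L2\,W_1(P,Q)\,\|P-Q\| .
\end{equation}
We may thus take $B=Ld_0$.

Choose $h\le d_0$ with $m(h)+\sqrt{Lh/\eps}\le K(L/\eps)+1$. Partition $\X$ and $\Y$ into $n_\X(h)$ and $n_\Y(h)$ Borel sets $X_i$ and $Y_l$ of diameter at most $h$. When $m(h)=0$, one of these partitions may be countably infinite. Set $A\pi=(\pi(X_i\times Y_l))_{i,l\ge2}\in\R^{m(h)}$.

If two couplings satisfy $AP=AQ$, the marginal constraints force them to give equal mass to every cell. The positive part of $P-Q$ can then be transported to the negative part within cells, so $W_1(P,Q)\le h\|P-Q\|/2$. By \eqref{eq:bregman}, condition \eqref{eq:oracle} holds with $\Lambda=Lh/2$. Proposition~\ref{prop:add} gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose $h$ so that $\sqrt{Lh/\eps}=K/2$. By the definition of $K$, we have $m(h)\ge K/2$. So there are positive integers $a,b$ with $2a\le n_\X(h)$, $2b\le n_\Y(h)$ and $ab\ge K/8$. The space $\X$ contains points $x_1,\dots,x_{2a}$ at mutual distances greater than $h/2$. Otherwise, fewer than $2a$ closed balls of radius $h/2$ would cover it. Choose $y_1,\dots,y_{2b}\in\Y$ in the same way, and let $\mu,\nu$ be uniform on these points.

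Define
\[
\xi_i(x)=\Bigl(1-\frac4hd_\X(x,x_{2i-1})\Bigr)_+-\Bigl(1-\frac4hd_\X(x,x_{2i})\Bigr)_+,\qquad1\le i\le a,
\]
and define $\zeta_l(y)$, $1\le l\le b$, likewise. The $M=ab$ products $\xi_i(x)\zeta_l(y)$ satisfy the hypotheses of Lemma~\ref{lem:hard} with $\omega=1$. In each variable, at most one bump is nonzero at a given point. A signed sum of the products is therefore $8/h$-Lipschitz in each variable, and $16/h$-Lipschitz for $d$.

Take $k=\lfloor K/(512\sqrt{\log K})\rfloor$. For large $K_0$ we have $2\le k\le M/64$ and $16\Lambda_k/h\le L$. The functional of Lemma~\ref{lem:hard} has derivative $\sum_j\partial_j\Gamma\,\phi_j$, so by (a) it satisfies Assumption~\ref{ass:F}. By (b), $V_\star\le2\eps$, and hence every $\eps$-optimal coupling has $F\le3\eps$. By (c), an algorithm as in the statement satisfies $10(N+1)/k\ge1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:cube}}

\emph{Upper bound in (a).} As in \eqref{eq:bregman},
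\[
0\le F(Q)-\ell_P(Q)\le\tfrac L2\|P-Q\|_{-\alpha}\|P-Q\|_{-\beta}\le2L .
\]
Partition $[0,1]^D$ into $n^D$ cubes of side $1/n$. Let $A\pi$ list the moments of $\pi$ of degree less than $\max(\alpha,\beta)$ on each cube, so that $m\le Cn^D$. If $AP=AQ$, Taylor's formula on each cube gives $\|P-Q\|_{-j}\le Cn^{-j}\|P-Q\|$ for $j\in\{\alpha,\beta\}$. Thus \eqref{eq:oracle} holds with $B=2L$ and $\Lambda=CLn^{-\alpha-\beta}$. Apply Proposition~\ref{prop:add} with $n=\lceil\kappa^{1/(2D+\alpha+\beta)}\rceil$.

\emph{Lower bound in (a).} Fix nonzero smooth functions $\xi$ and $\zeta$, compactly supported in $(0,1)^{d_1}$ and $(0,1)^{d_2}$, bounded by $1$ and with zero integrals. Place a rescaled copy of $\xi(x)\zeta(y)$ in each of the $M=n^D$ cubes. These copies satisfy the hypotheses of Lemma~\ref{lem:hard}, with $\omega$ independent of $n$. Their signed sums $\phi$ satisfy $\|\phi\|_j\le C_jn^j$. With $k=\lfloor n^D/64\rfloor$, property (a) gives
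\[
\bigl\|\dF(P,\cdot)-\dF(Q,\cdot)\bigr\|_\alpha\le C\Lambda_kn^{\alpha+\beta}\|P-Q\|_{-\beta},\qquad
|F(P)-F(Q)|\le C\Lambda_kn\,W_1(P,Q).
\]
Both constants are at most $C\eps n^{2D+\alpha+\beta}\log n$. They are at most $L$ if $n=\lfloor c(\kappa/\log\kappa)^{1/(2D+\alpha+\beta)}\rfloor$ with $c$ small. Properties (b) and (c) then give $N\ge k/20-1$, as before.

\emph{Part (b).} For the lower bound, use the same instances with $\eps=\delta$. They are $L$-Lipschitz in $W_1$, and every coupling that minimizes $F$ to accuracy $\delta$ has $F\le2\eps$.

For the upper bound we use block approximation \cite{CDPS}. Partition both factors into cubes $X_i$ and $Y_l$ of side $1/n$, where $n=\lceil3L\sqrt D/\delta\rceil$. Given a coupling $\pi$, set
\[
\pi'=\sum_{i,l}\pi(X_i\times Y_l)\;\mu(\cdot\,|X_i)\otimes\nu(\cdot\,|Y_l),
\]
omitting null cells. This is a coupling, and $F(\pi')\le F(\pi)+L\sqrt D/n\le F(\pi)+\delta/3$. Its entropy relative to $\mu\otimes\nu$ is the mutual information of the labels $(i,l)$, which is at most $D\log n$. With $R=\mu\otimes\nu$ and $\eps=\delta/(3D\log n)$, we obtain $V_\star\le\inf F+2\delta/3$. Since $F\le V$, it suffices to apply (a) with accuracy $\delta/3$. \qed

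\subsection{Proof of Theorem~\ref{thm:dual}}

Let $\varrho=\sqrt{L_\Phi d_0}$ and fix $z_0\in\X\times\Y$. Any two loads are within $\varrho$ of each other and of $\Phi(z_0)$. Let $\mathcal B\subset\mathcal H$ be the closed ball of radius $L_G\varrho$ about $\nabla G(\Phi(z_0))$. It contains $\nabla G(\rho_\pi)$ for every $\pi$. Hence, with $G^*$ the convex conjugate of $G$,
\begin{equation}\label{eq:conj}
G(\rho_\pi)=\max_{u\in\mathcal B}\{\langle u,\rho_\pi\rangle-G^*(u)\}.
\end{equation}
We apply Proposition~\ref{prop:add} in $E=\mathcal H$, with $\Psi=G^*$ on $\mathcal B$ and $\Psi=+\infty$ elsewhere. This function is strongly convex with $\sigma=1/L_G$. For $u\in\mathcal H$, put
\[
J_u(\pi)=\langle u,\rho_\pi\rangle+\eps H(\pi\|R),\qquad f(u)=-\min_{\Pi(\mu,\nu)}J_u .
\]
One Sinkhorn solve with cost $\langle u,\Phi\rangle$ gives the minimizer $\pi_u$, and with it the affine minorant $\ell_u(v)=-J_v(\pi_u)$ of $f$. Since $J_u$ is $\eps$-strongly convex,
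\begin{equation}\label{eq:dualsmooth}
0\le f(v)-\ell_u(v)\le\sup_{\pi\in\Pi(\mu,\nu)}\Bigl\{\langle u-v,\rho_\pi-\rho_{\pi_u}\rangle-\frac\eps2\|\pi-\pi_u\|^2\Bigr\}.
\end{equation}
For $u,v\in\mathcal B$, this is at most $B=2L_G\varrho^2=2Ld_0$.

Take $h$ and the partitions from the proof of Theorem~\ref{thm:upper}. Choose $x_i\in X_i$ and $y_l\in Y_l$, write $\Phi_{il}=\Phi(x_i,y_l)$, and define
\[
Au=\bigl(\langle u,\Phi_{il}-\Phi_{i1}-\Phi_{1l}+\Phi_{11}\rangle\bigr)_{i,l\ge2}\in\R^{m(h)} .
\]
Suppose that $Au=Av$. The step function equal to $\langle u-v,\Phi_{il}\rangle$ on $X_i\times Y_l$ is then the sum of a bounded function of $x$ and a bounded function of $y$. It integrates to zero against $\pi-\pi_u$, and it differs from $\langle u-v,\Phi\rangle$ by at most $\sqrt{L_\Phi h}\,\|u-v\|$. By \eqref{eq:dualsmooth}, condition \eqref{eq:oracle} holds with $\Lambda=L_\Phi h/\eps$. Since $\Lambda/\sigma=Lh/\eps$, the algorithm stops within \eqref{eq:count} solves.

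It remains to recover a plan. Let $\pi_1,\dots,\pi_N$ be the plans returned by the solves, and let $W$ be the final model. By the minimax theorem and \eqref{eq:conj},
\[
-\min W=\min_\lambda\Bigl\{G\Bigl(\sum_j\lambda_j\rho_{\pi_j}\Bigr)+\eps\sum_j\lambda_jH(\pi_j\|R)\Bigr\},
\]
where $\lambda$ ranges over probability vectors. For an optimal $\lambda$, convexity of the entropy gives $V(\sum_j\lambda_j\pi_j)\le-\min W$. Fenchel's inequality gives $\Psi(u)+f(u)\ge-V(\pi)$ for all $u$ and all couplings $\pi$. Proposition~\ref{prop:add} therefore yields $\min W\ge-V_\star-\delta$, and $\sum_j\lambda_j\pi_j$ is $\delta$-optimal. \qed

\begin{remark}[Auxiliary computations]\label{rem:sample}
In Theorem~\ref{thm:dual}, with $m=m(h)\ge1$, one may replace $\bar z$ by the mean $\tilde z$ of $z(p)$ over $\lceil6md_0/h\rceil$ independent samples $p$ from the log-concave law $\G$. With the modified test below, the bound \eqref{eq:count} then holds in expectation.

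To see this, let $\Lambda_0=L_\Phi d_0/\eps$. Write $v=v^0+v^\perp$ with $v^0\in\ker A$ and $v^\perp\perp\ker A$, and put $\mathsf Q(v)=\Lambda\|v^0\|^2+\Lambda_0\|v^\perp\|^2$. Inequality \eqref{eq:dualsmooth} holds on all of $\mathcal H$, and it gives the smoothness constant $\Lambda_0$ in every direction. Applying it at $u+2v^0$ and $u+2v^\perp$, we get by convexity $f(u+v)-\ell_u(u+v)\le\mathsf Q(v)$. Replace the first two constraints in \eqref{eq:test} by $\mathsf Q(z'-\tilde z)\le25\Lambda\tau/\sigma$. The error term in \eqref{eq:descent} becomes $25\Lambda\tau/(\sigma k^2)\le\tau/4$, so the invariant is preserved.

By strong convexity, Jensen's inequality and \eqref{eq:scale},
\[
\int\|z(p)-\bar z\|^2d\G\le\int\|z(p)-z(p_*)\|^2d\G\le\frac2\sigma\int(g-g_*)\,d\G\le\frac{3m\tau}\sigma .
\]
By Markov's inequality, $\Lambda_0\|\tilde z-\bar z\|^2\le\Lambda\tau/\sigma$ with conditional probability at least $1/2$. On that event every solution of \eqref{eq:test} passes the new test, so $\mathcal E$ drops by at least $1/16$. Otherwise $\mathcal E$ does not increase. The expected number of solves is therefore at most twice the bound of Proposition~\ref{prop:add}.

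Finally, suppose that $G=\frac{L_G}2\|\cdot\|^2$. Consider the span of $\Phi(z_0)$, the $m$ vectors defining $A$, and the observed loads. Orthogonal projection onto it maps $\mathcal B$ into itself, preserves $A$ and the affine functions in the model, and does not increase $G^*$. Every $z(p)$ thus lies in this span, and $z'$ can be chosen there. The span has dimension at most $m+N+1$, and the auxiliary problems depend only on the Gram matrix of these vectors and on the observed entropies.
\end{remark}

\end{document}
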